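# A Frozen-Scaling Method for Linearly Constrained Optimization, with a Nearly Quadratic Exact-Arithmetic Bound for Sparse Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that one matrix factorization, followed by $O(\sqrt n)$ solves with the same factors and $O(n^{3/2})$ other operations, reduces the optimality residuals of a linear or convex quadratic program in $n$ variables by a constant factor along a path of approximately centered points. The problem must be solvable and a bound on the size of a primal-dual solution must be known. Nondegeneracy and strict complementarity are not needed. As a consequence, if the data have $O(n)$ nonzeros, the residuals can be reduced by a factor $\epsilon$ in an expected $\tilde O(n^2\log(1/\epsilon))$ exact arithmetic operations, without fast matrix multiplication. Both results extend to second-order cone programs written with three-dimensional cones. For a possibly nonconcave objective with Lipschitz gradient on a polytope with a known positive point, we obtain a feasible ascent method that uses one factorization per iteration and converges linearly under the Luo–Tseng error bound conditions.

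**Key words.** Linearly constrained optimization, scaled projection, sparse linear programming, interior-point method, degeneracy, linear convergence, error bound.

## 1 Introduction

We study the problem

$$\max_{x\in X}\ f(x),\qquad X:=\{x\in\Re^n \mid Ax=b,\ x\ge 0\},\tag{1}$$

where $A\in\Re^{m\times n}$ has rank $m\ge1$. Many methods for (1) handle the equations through the scaled projection

$$v\ \mapsto\ v-D^2A^T(AD^2A^T)^{-1}Av,$$

with $D$ diagonal. This takes a *factorization* for each $D$ and a *solve* for each $v$. The factorization is usually much the more expensive of the two.

The affine-scaling-like version of Tseng's scaled projected reduced-gradient (SPRG) method [18] makes one factorization and two solves per iteration, and takes a componentwise positive part between the solves. Its analysis assumes primal nondegeneracy and gives a sublinear rate. Tseng asked whether nondegeneracy can be relaxed, whether the rate can be made linear, and whether conic constraints can be treated. His direction also raises a more basic question. If we keep the scaling frozen and go on alternating solves with positive parts, how much progress can one factorization yield?

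We show that it can yield as much as $\sqrt n$ iterations of a short-step interior-point method, with the same order of solves. Our results are as follows.

* Let $f$ be linear or concave quadratic, let (1) be solvable, and let a bound on a primal-dual solution be known. Then $\lceil\log_4(1/\epsilon)\rceil$ factorizations reduce the optimality residuals by a factor $O(\epsilon)$. Each factorization is followed by $O(\sqrt n)$ solves and $O(n^{3/2})$ other operations. The method is deterministic and the constants are absolute (Theorem 2).
* Let $N$ be $n$ plus the number of nonzeros in the matrices of the problem. Under the same assumptions, the expected number of exact arithmetic operations is $\tilde O((m+\sqrt n)N\log(1/\epsilon))$ for linear programs, and $\tilde O(nN\log(1/\epsilon))$ for quadratic and second-order cone programs (Theorems 3 and 4). For comparison, the condition-free bound for conjugate gradients on a *single* system with matrix $AD^2A^T$ is $O(mN)$.
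* Let $\nabla f$ be Lipschitz continuous, let $X$ be bounded, and let a positive point of $X$ be known. Then there is a feasible ascent method with one factorization and $O(\sqrt n)$ solves per iteration whose cluster points are stationary. It converges linearly under the Luo–Tseng conditions, with no nondegeneracy assumption (Theorem 5).

Path-following methods also need $O(\sqrt n\log(1/\epsilon))$ solves [17, 19], but their matrix changes at every iteration. Beginning with Karmarkar [10], much work has gone into reducing the cost of these changes by low-rank updates [3, 5, 11]. Extra solves with old factors are used in practice to save iterations [8]. Splitting methods can work with a single factorization, but their bounds are polynomial in $1/\epsilon$ or in a condition number [12]. Chubanov's method [4] holds a projection fixed for many steps, but a rescaling may improve only one variable.

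The closest work is the recent paper [20]. It reduces the central path parameter by a constant factor with one matrix inversion, which sets up a nonlinear fixed-point equation that is then solved by coordinate mirror descent. This gives running time $n^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. Our outer scheme has the same form. What is new is the inner solver, which never forms the inverse and applies it to only $O(\sqrt n)$ vectors.

This difference is what allows sparsity to be used. When $m$ and $N$ are of order $n$, the bounds in [3, 11] are $\tilde O(n^{2.5})$ and the bound in [20] is $n^{\omega+o(1)}$, apart from accuracy factors. In exact arithmetic a sparse matrix can be inverted faster than a dense one [6], but no nearly quadratic bound is known for that task. To our knowledge, Theorem 3 gives the first $\tilde O(n^2)$ bound for general sparse linear programs. It counts arithmetic operations, and we make no claim about bit complexity.

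The inner solver is an averaged Peaceman–Rachford iteration [13] in which large components are updated more often than small ones. Using several time steps is a classical device for differential equations [7], and learning part of a matrix to save matrix-vector products appears in [9]. Our main point is that one energy inequality bounds both the duality gap and the number of components that need each update rate.

Throughout, $\mathbf 1$ is a column vector of ones and $\|\cdot\|$ is the Euclidean or spectral norm. Scalar functions and inequalities act on vectors componentwise. Subscripts by index sets denote subvectors and submatrices. An *operation* is an exact real addition, subtraction, multiplication, division, square root or comparison, or the drawing of a random integer with $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$.

## 2 A multirate fixed-point iteration

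Let $R\in\Re^{n\times n}$ be symmetric with $\|R\|\le1$, let $z^0\in\Re^n$, and define

$$z(u):=Ru+z^0,\qquad \Gamma(u):=\|u\|^2-\|z(u)\|^2 .$$

The matrix $R$ is available only through products with vectors. In Section 3, $(u+z(u))/2$ and $(u-z(u))/2$ will be scaled primal and dual variables, and $\Gamma(u)/4$ will be their duality gap. The following assumption says that nearly feasible points with a small gap have $\ell_1$ norm $O(n)$.

**Assumption 1** *A number $\kappa\ge1$ is given such that*

$$\mathbf 1^Tu\le\Gamma(u)+\kappa n(1+\delta)$$

*whenever $u\ge0$, $\delta\ge 0$ and $u\pm z(u)\ge-\delta\mathbf 1$.*

**Theorem 1** *Under Assumption 1, the procedure of Section 2.1 finds $u$ with*

$$u\ge\sqrt{z(u)^2+4},\qquad \Gamma(u)\le 8n. \tag{2}$$

*It uses $O(\sqrt n)$ products with $R$, $O(n^{3/2})$ other operations and $O(n)$ storage. The constants depend only on $\kappa$.*

### 2.1 The procedure

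Put

$$\eta:=\frac1{10\kappa},\qquad \psi(t):=\sqrt{t^2+4}+\eta .$$

The function $\psi$ is a smoothed form of $|t|=2t^+-t$. It is positive and convex, and

$$\psi(t)^2\le t^2+4+2\eta\,\psi(t).\tag{3}$$

For the *levels* $\ell=0,1,\dots$, define

$$h_\ell:=\frac{32^{-\ell}}{\sqrt n},\qquad \eta_\ell:=2^{-\ell-1}\eta,\qquad K_{\ell+1}:=\frac{11\kappa n\,h_\ell}{\eta_\ell^2}=4400\,\kappa^3\,8^{-\ell}\sqrt n. \tag{4}$$

To see the idea, write the iteration $u\leftarrow\psi(z(u))$ in terms of $p=h_0u$. It becomes $p\leftarrow p+h_0(\psi(z(u))-u)$. After $\sqrt n$ steps from $p=0$, the vector $p$ is the average residual. The average iterate is therefore accurate in every component where $p$ is small. When a component of $p$ reaches a cap, we stop changing it and pass that index to the next level, which is updated 32 times as often. Few indices are passed on, so the faster levels can use a small stored submatrix of $R$.

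The state $p$ consists of vectors $p^\ell\in[0,\eta_\ell]^n$, all initially zero. We call the entry $p_i^\ell$ *full* if it equals $\eta_\ell$, and we set

$$J_\ell:=\{i\mid p_i^j\text{ is full for all }j<\ell\}.$$

Thus $J_0=\{1,\dots,n\}$. The recursive routine below takes a vector $\zeta$ indexed by $J_\ell$, which is the contribution to $z$ of $z^0$ and of the slower components. It modifies $p$ and returns a weight $\tau$ and a weighted sum $U$ of iterates, also indexed by $J_\ell$.

**Step**$(\ell,\zeta)$.

1. Let $J=J_\ell$. If $J=\emptyset$, return $\tau=h_\ell$ and the empty vector. If $\ell\ge1$ and $|J|>K_\ell$, return $(0,0)$.
2. Let $p^{\rm old}=p$, $J'=J_{\ell+1}$, $I=J\setminus J'$ and $u_I=p_I^\ell/h_\ell$. Call **Step**$(\ell+1,\ \zeta_{J'}+R_{J'I}u_I)$ 32 times, and let $(\tau,U_{J'})$ be the sum of the outputs. If $\tau=0$, return $(0,0)$.
3. Set $U_I=\tau u_I$ and $y_I=\psi(\zeta_I+R_{IJ}U/\tau)$. Add $\tau(y_I-u_I)$ to $p_I^\ell$.
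4. Let $\alpha$ be the largest number in $(0,1]$ for which $p^{\rm old}+\alpha(p-p^{\rm old})$ respects all the caps $\eta_j$. Replace $p$ by this state and return $(\alpha\tau,\alpha U)$.

The main loop calls **Step**$(0,z^0)$ until the sum $T$ of the returned weights is at least 1. Its output is the sum of the returned vectors divided by $T$.

### 2.2 Analysis

Define the energy

$$\Phi(p):=\sum_\ell\|p^\ell\|^2/h_\ell .$$

**Lemma 1** **(a)** *A call at level $\ell$ is well defined and returns $\tau\in[0,h_\ell]$ and $U\ge0$. On return, $p^j\in[0,\eta_j]^n$ for all $j$. The call changes only entries $p_i^j$ with $j\ge\ell$ and $i\in J$ that were not full when it began. If $\tau=0$, then $U=0$ and $p$ is unchanged.*

**(b)** *Consider one call, or several consecutive calls with the same $\ell$ and $\zeta$. Suppose they take the state from $p$ to $\tilde p$ and their outputs sum to $(\tau,U)$, with $\tau>0$. Let*

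$$\bar u=U/\tau,\qquad \bar z=R_{JJ}\bar u+\zeta,\qquad \pi=\sum_j(\tilde p^j-p^j)_J .$$

*Then*

$$\tau\,\psi(\bar z)\le U+\pi, \tag{5}$$

$$\Phi(\tilde p)-\Phi(p)+\tau\left(\|\bar u\|^2-\|\bar z\|^2\right)\le4\tau|J|+2\eta\,\mathbf 1^T(U+\pi). \tag{6}$$

**Proof.** We use downward induction on $\ell$. When $K_\ell<1$, every call stops in step 1, and the claims are trivial for any call that stops there.

(a). The inner calls do not change $p^0,\dots,p^\ell$, so they all work on the same set $J'$. Their weights sum to at most $32h_{\ell+1}=h_\ell$. Step 3 replaces $p_I^\ell$ by $(1-\tau/h_\ell)p_I^\ell+\tau y_I\ge0$. Only these entries can then exceed their caps. They were strictly below their caps in $p^{\rm old}$, so $\alpha>0$ exists. The other claims follow from the induction hypothesis.

(b). The function $\psi$ is convex. So is $u\mapsto\|u\|^2-\|R_{JJ}u+\zeta\|^2$, because $\|R_{JJ}\|\le1$. Hence (5) and (6) for several calls follow from the case of one call, by summation and Jensen's inequality.

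Consider one call, first as it stands at the end of step 3. Since $\bar u_I=u_I$, we have

$$\bar z_{J'}=R_{J'J'}\bar u_{J'}+(\zeta_{J'}+R_{J'I}u_I).$$

The induction hypothesis for the 32 inner calls therefore gives the parts of (5) and (6) that belong to $J'$.

For $i\in I$ we have $y_i=\psi(\bar z_i)$ and $\tau y_i=U_i+\pi_i$, which gives (5). With $\theta=\tau/h_\ell\le1$, the new entry is $\tilde p_i^\ell=h_\ell((1-\theta)u_i+\theta y_i)$. Convexity of the square and (3) yield

$$\frac{(\tilde p_i^\ell)^2-(p_i^\ell)^2}{h_\ell}\le\tau(y_i^2-u_i^2)\le\tau(\bar z_i^2-\bar u_i^2)+4\tau+2\eta(U_i+\pi_i).$$

Adding these inequalities to the one for $J'$ gives (6).

Step 4 multiplies $\tau$, $U$ and $\pi$ by $\alpha$ and leaves $\bar u$ and $\bar z$ unchanged. Since $\Phi$ is convex, the new energy increment is at most $\alpha$ times the old one. So (5) and (6) still hold. ■

**Lemma 2** *Under Assumption 1, between calls of the main loop we have $\Phi(p)\le11\kappa n$, and each $p^\ell$ has at most $K_{\ell+1}$ full entries. If the loop stops, its output satisfies* (2).

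**Proof.** If $T=0$, then $p=0$. Otherwise $0<T<1+h_0\le2$. Apply Lemma 1(b) to all calls made so far by the main loop. Here $\bar z=z(\bar u)$ and $0\le\pi\le\eta\mathbf 1$, so

$$\bar u\ge\psi(z(\bar u))-(\eta/T)\mathbf 1, \tag{7}$$

$$\Phi(p)+T\,\Gamma(\bar u)\le4Tn+2\eta T\,\mathbf 1^T\bar u+2\eta^2n. \tag{8}$$

By (7), Assumption 1 applies to $\bar u\ge0$ with $\delta=\eta/T$. It gives

$$T\,\mathbf 1^T\bar u\le T\,\Gamma(\bar u)+\kappa n(T+\eta). \tag{9}$$

Use $2\eta\le1$ in (8), and then use (9). The terms in $\Gamma$ cancel, leaving

$$\Phi(p)\le4Tn+\kappa n(T+\eta)+2\eta^2n\le11\kappa n .$$

A full entry of $p^\ell$ contributes $\eta_\ell^2/h_\ell$ to $\Phi$. The bound on the number of full entries now follows from (4).

If $T\ge1$, then (7) gives the first inequality in (2). Substituting (9) into (8), dropping $\Phi(p)$ and dividing by $T$ gives

$$(1-2\eta)\Gamma(\bar u)\le4n+2\eta\kappa(1+\eta)n+2\eta^2n\le4.24\,n .$$

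Since $\eta\le0.1$, this implies the second inequality. ■

**Proof of Theorem 1.** We claim that every call of the main loop either returns weight $h_0$ or increases the number of full entries.

Suppose some call in its recursion tree has $\alpha<1$. Choose such a call whose ancestors all have $\alpha=1$. In step 4 it fills an entry that was not full before. Calls that begin later leave this entry unchanged, by Lemma 1(a). So do steps 3 and 4 of its ancestors. Thus the number of full entries increases.

Suppose instead that no call has $\alpha<1$. Then an entry that is full at the start of any call stays full. If some call finds $|J_\ell|>K_\ell$, then by Lemma 2 a new entry of $p^{\ell-1}$ has been filled. If no call finds this, then by downward induction every call at level $\ell$ returns weight $h_\ell$. This proves the claim.

By Lemma 2, the main loop therefore stops after at most

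$$\sqrt n+1+\sum_{\ell\ge1}K_\ell=O(\sqrt n)$$

calls, and its output satisfies (2).

It remains to count the work. The set $J_1$ changes only at the end of a call at level 0. It only grows, and $|J_1|\le K_1$. When an index enters $J_1$, we compute the corresponding column of $R$. By symmetry, this is enough to maintain $R_{J_1J_1}$, which has $O(n)$ entries. A call at level 0 needs two more products with $R$, and the other levels use only $R_{J_1J_1}$. So there are $O(\sqrt n)$ products in all.

For $j\ge1$, the vector $p^j$ is supported on $J_1$, and it can change only if $K_j\ge1$. For $\ell\ge1$ there are $O(K_\ell)$ such levels $j\ge\ell$. Hence a call at level $\ell\ge1$ that passes step 1 needs $O(K_\ell^2)$ operations and storage of its own. This includes saving the entries that it can change, and the inner calls that stop in step 1. A call at level 0 likewise needs $O(n)$. One call of the main loop thus costs

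$$O\Big(n+\sum_{\ell\ge1}32^\ell K_\ell^2\Big)=O\Big(n\sum_{\ell\ge0}2^{-\ell}\Big)=O(n)$$

operations apart from the products with $R$. The storage is $O(n+\sum_\ell K_\ell^2)=O(n)$. ■

## 3 One phase with a frozen scaling

Let $f(x)=c^Tx-\frac12x^TQx$, with $Q$ symmetric positive semidefinite. Define

$$F(b,c):=\{(x,s)\mid Ax=b,\ \ s=Qx-c+A^T\lambda\ \text{ for some }\lambda\}.$$

Here $-s$ is a reduced gradient. A point $x$ solves (1) if and only if there is an $s$ with $(x,s)\in F(b,c)$, $x\ge0$, $s\ge0$ and $x^Ts=0$. We then call $(x,s)$ an *optimal pair*. Any two pairs in $F(b,c)$ satisfy

$$(x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0. \tag{10}$$

For $\mu>0$, we call $(x,s)$ *$\mu$-centered* if

$$x>0,\qquad s>0,\qquad x_is_i\ge\mu\ \ \forall i,\qquad x^Ts\le2n\mu .$$

This is a wide neighborhood of the central path, as in [19].

A *phase* starts from a $\mu$-centered pair $(x,s)$ and new data $b^+,c^+,\mu^+$. It factors the matrix

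$$B:=\begin{bmatrix}Q+D^{-2}&A^T\\ A&0\end{bmatrix},\qquad D:=\mathrm{diag}\big(\sqrt{x_i/s_i}\big),$$

which is nonsingular. When $Q=0$, a solve with $B$ reduces to a solve with $AD^2A^T$.

For each $u\in\Re^n$, the system

$$B\begin{bmatrix}\hat x\\ \lambda\end{bmatrix}=\begin{bmatrix}c^++\sqrt{\mu^+}\,D^{-1}u\\ b^+\end{bmatrix}$$

determines the unique $(\hat x,\hat s)\in F(b^+,c^+)$ with $D^{-1}\hat x+D\hat s=\sqrt{\mu^+}\,u$. Set

$$z(u):=(D^{-1}\hat x-D\hat s)/\sqrt{\mu^+}.$$

This map is affine, with linear part $R=2D^{-1}(B^{-1})_{11}D^{-1}-I_n$, where $(B^{-1})_{11}$ is the leading $n\times n$ block of $B^{-1}$. The matrix $R$ is symmetric, and a product with $R$ costs one solve. For two arguments $u$ and $u'$, (10) gives

$$\|u-u'\|^2-\|z(u)-z(u')\|^2=4(\hat x-\hat x')^T(\hat s-\hat s')/\mu^+\ge0,$$

so $\|R\|\le1$. Moreover,

$$u_i^2-z(u)_i^2=4\hat x_i\hat s_i/\mu^+,\qquad \Gamma(u)=4\hat x^T\hat s/\mu^+. \tag{11}$$

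The phase runs the procedure of Section 2 and returns the pair $(\hat x,\hat s)$ that corresponds to its output. The next lemma says when this succeeds. The comparison pair in it is used only in the analysis.

**Lemma 3** *Let $(x,s)$ be $\mu$-centered and let $C\ge1$. Suppose there is a pair $(\bar x,\bar s)$ such that*

**(i)** *$\bar x\ge\beta x$ and $\bar s\ge\beta s$, where $\beta=\frac14\sqrt{\mu^+/\mu}$;*

**(ii)** *$\bar x^Ts+\bar s^Tx\le Cn\sqrt{\mu\mu^+}$;*

**(iii)** *$\hat x^T\bar s+\hat s^T\bar x\le\hat x^T\hat s+Cn\mu^+$ for all $(\hat x,\hat s)\in F(b^+,c^+)$.*

*Then the phase, run with $\kappa=4C$, returns a $\mu^+$-centered pair in $F(b^+,c^+)$. It uses one factorization, $O(\sqrt n)$ solves and $O(n^{3/2})$ other operations, with constants depending only on $C$.*

**Proof.** By (11), the inequalities (2) say that $(\hat x,\hat s)$ is $\mu^+$-centered. So it suffices to verify Assumption 1.

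Let $v=D^{-1}x=Ds$, so that $v\ge\sqrt\mu\,\mathbf 1$. Put $\bar\xi=D^{-1}\bar x/\sqrt{\mu^+}$ and $\bar\sigma=D\bar s/\sqrt{\mu^+}$. By (i), both vectors are at least $\frac14\mathbf 1$. By (ii),

$$\mathbf 1^T(\bar\xi+\bar\sigma)\le v^T(\bar\xi+\bar\sigma)/\sqrt\mu\le Cn .$$

Suppose $u\pm z(u)\ge-\delta\mathbf 1$. Then $\xi=(u+z(u))/2$ and $\sigma=(u-z(u))/2$ are at least $-\frac\delta2\mathbf 1$. Hence

$$\xi^T\bar\sigma=\tfrac14\mathbf 1^T\xi+\xi^T(\bar\sigma-\tfrac14\mathbf 1)\ge\tfrac14\mathbf 1^T\xi-\tfrac\delta2\mathbf 1^T\bar\sigma,$$

and similarly for $\sigma^T\bar\xi$. Adding the two inequalities and using (iii), divided by $\mu^+$, we obtain

$$\tfrac14\mathbf 1^Tu-\tfrac\delta2Cn\le\xi^T\bar\sigma+\sigma^T\bar\xi\le\tfrac14\Gamma(u)+Cn .$$

Thus Assumption 1 holds with $\kappa=4C$. ■

## 4 Linear and quadratic programs

We now chain phases together. Part (a) below uses the standard infeasible central path [19] and does not require $X$ to contain a positive point.

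**Theorem 2** *Let $f(x)=c^Tx-\frac12x^TQx$, with $Q$ symmetric positive semidefinite.*

**(a)** *Suppose a number $\rho>0$ is given such that some optimal pair satisfies $\mathbf 1^T(x^*+s^*)\le n\rho$. Let $x^0=s^0=\rho\mathbf 1$. Then $k$ phases produce $x^k>0$, $s^k>0$ and $\lambda^k$ with*

$$\begin{aligned}Ax^k-b&=4^{-k}(Ax^0-b),\\ s^k+\nabla f(x^k)-A^T\lambda^k&=4^{-k}\big(s^0+\nabla f(x^0)\big),\\ (x^k)^Ts^k&\le2\cdot4^{-k}\,(x^0)^Ts^0.\end{aligned}$$

**(b)** *Suppose instead that a $\mu_0$-centered pair in $F(b,c)$ is given. Then $k$ phases produce a $4^{-k}\mu_0$-centered pair in $F(b,c)$.*

*In both cases, each phase uses one factorization, $O(\sqrt n)$ solves and $O(n^{3/2})$ other operations, with absolute constants.*

**Proof.** (a). Put $\nu_k=4^{-k}$, $\mu_k=\nu_k\rho^2$ and

$$F_k:=F\big((1-\nu_k)b+\nu_kAx^0,\ (1-\nu_k)c+\nu_k(Qx^0-s^0)\big).$$

It suffices to produce a $\mu_k$-centered pair in $F_k$ for each $k$. The starting pair is one for $k=0$. Let $(x,s)$ be one for some $k$, and write $\nu=\nu_k$ and $\mu=\mu_k$. We first show that

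$$\chi:=x^Ts^*+s^Tx^*\le4n\mu. \tag{12}$$

For $k=0$, this follows from the choice of $\rho$. For $k\ge1$, the pair $(x',s')=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$ lies in $F_k$, and

$$(x')^Ts'\le\nu^2n\rho^2+\nu(1-\nu)n\rho^2=n\mu .$$

By (10), $(1-\nu)\chi\le x^Ts'+s^Tx'\le x^Ts+(x')^Ts'\le3n\mu$. Since $\nu\le\frac14$, (12) follows.

Now take $\mu^+=\mu/4$ and

$$(\bar x,\bar s)=\tfrac14(x,s)+\tfrac34(x^*,s^*)\in F_{k+1}.$$

Condition (i) of Lemma 3 holds because $\beta=\frac18$. By (12),

$$\bar x^Ts+\bar s^Tx=\tfrac12x^Ts+\tfrac34\chi\le8n\sqrt{\mu\mu^+},\qquad \bar x^T\bar s=\tfrac1{16}x^Ts+\tfrac3{16}\chi\le4n\mu^+ .$$

The first bound gives (ii) with $C=8$. The second bound and (10) give (iii). Lemma 3 yields the next pair.

(b). Apply Lemma 3 with $\mu^+=\mu/4$, $(\bar x,\bar s)=(x,s)$ and $C=8$. Condition (i) is clear, and (ii) and (iii) follow from $x^Ts\le2n\mu$ and (10). ■

Overestimating $\rho$ adds only a logarithmic number of phases for a given absolute accuracy.

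## 5 Arithmetic complexity for sparse problems

Theorem 2 allows any form of factorization: all it needs is to preprocess $B$ once and then apply $B^{-1}$ repeatedly. Triangular factors of a sparse matrix may be dense. We use instead the block Krylov representation of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [6]. Lemma 4 is their construction, with a short proof for the positive definite case.

We rely on one classical result about structured matrices; see [2] and [16, Chapter 5].

**Fact.** *Let $H$ be a real block Hankel matrix of order $d$ with $q\times q$ blocks. In $\tilde O(q^2d)$ operations one can decide whether $H$ is nonsingular and, if it is, compute a representation of $H^{-1}$ that can be applied to a vector in $\tilde O(qd)$ operations.*

Indeed, after its rows and columns are permuted, $H$ has displacement rank $O(q)$. The divide-and-conquer inversion algorithm then applies to $H^TH$, and it meets a zero pivot exactly when $H$ is singular.

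**Lemma 4** *Let $M$ be symmetric positive definite of order $d=O(n)$. Suppose a product with $M$ costs $O(N)$ operations, where $N\ge n$, and let $1\le q\le d$ be an integer. After randomized preprocessing with expected cost $\tilde O(dN+q^2d)$, each product with $M^{-1}$ can be computed exactly in $\tilde O(dN/q+qd)$ operations.*

**Proof.** By appending an identity block to $M$, we may assume that $d=gq$ for an integer $g$. Let $E\in\Re^{d\times q}$ consist of $g$ stacked copies of $I_q$. For a diagonal matrix $\Delta$, put

$$M_\Delta=\Delta M\Delta,\qquad Z=[\,E\ \ M_\Delta E\ \ \cdots\ \ M_\Delta^{g-1}E\,].$$

Then $\det Z$ is a polynomial of degree at most $d^2$ in the entries of $\Delta$. We show that it is not identically zero.

Take $\Delta=\mathrm{diag}(t,t^2,\dots,t^d)$ and let $t\downarrow0$. The matrix $M_\Delta$ lies between two fixed positive multiples of $\Delta^2$. So its $i$th largest eigenvalue $\theta_i$ has exact order $t^{2i}$. A corresponding unit eigenvector $y$ satisfies

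$$\|\Delta y\|^2=O(\theta_i),\qquad \|\Delta^{-1}y\|^2=O(1/\theta_i),$$

and hence $y_j=O(t^{|i-j|})$. With suitable signs, the orthogonal matrix $Y$ of eigenvectors tends to $I_d$. Therefore $G:=Y^TE$ tends to $E$.

Expand $\det(Y^TZ)$ along its $g$ column blocks. There is one term for each ordered partition of $\{1,\dots,d\}$ into sets $S_0,\dots,S_{g-1}$ of size $q$, namely

$$\pm\prod_{j=0}^{g-1}\Big(\det G_{S_j}\prod_{i\in S_j}\theta_i^{\,j}\Big),$$

where $G_{S_j}$ consists of the rows of $G$ in $S_j$. This term is $O(t^a)$, with $a=2\sum_j j\sum_{i\in S_j}i$. An exchange argument shows that $a$ has a unique minimizer: $S_{g-1}$ holds the first $q$ indices, $S_{g-2}$ the next $q$, and so on. For that partition, every $\det G_{S_j}$ tends to 1. Its term dominates the others, so $\det Z\ne0$ for small $t$.

Now draw the diagonal entries of $\Delta$ independently and uniformly from $\{1,\dots,2d^2\}$. By the Schwartz–Zippel lemma, $Z$ is nonsingular with probability at least $\frac12$.

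The matrix $H=Z^TM_\Delta Z$ is block Hankel, with blocks $E^TM_\Delta^jE$ for $1\le j\le2g-1$. Computing them takes $O(gq)=O(d)$ products with $M_\Delta$ and $E^T$, hence $O(dN)$ operations. Also, $H$ is nonsingular exactly when $Z$ is. We apply the Fact, and draw $\Delta$ again if $H$ is singular. On success,

$$M^{-1}=\Delta\,Z\,H^{-1}Z^T\Delta .$$

A product with $Z^T$, or with $Z$ by Horner's rule, takes at most $g$ products with $M_\Delta$ and $g$ products with $E^T$ or $E$. So it costs $O(gN)=O(dN/q)$. ■

**Theorem 3** *Let $N$ be $n$ plus the number of nonzeros in $A$ and $Q$, and let $0<\epsilon\le\frac12$. Under the assumptions of either part of Theorem 2, its conclusion with $k=\lceil\log_4(1/\epsilon)\rceil$ can be reached in an expected number of operations that is*

$$\tilde O\big((m+\sqrt n)\,N\log(1/\epsilon)\big)\quad\text{if }Q\text{ is diagonal, in particular if }Q=0,$$

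*and $\tilde O(nN\log(1/\epsilon))$ in general. The output is always correct.*

**Proof.** Let $Q$ be diagonal. A solve with $B$ then takes $O(N)$ operations and one solve with $M=A(Q+D^{-2})^{-1}A^T$. Products with $M$ cost $O(N)$, without forming $M$. Apply Lemma 4 with $d=m$ and $q=\min\{m,\lceil\sqrt n\rceil\}$. Preprocessing costs $\tilde O(mN+nm)=\tilde O(mN)$. The $O(\sqrt n)$ solves of a phase cost

$$\tilde O\big(\sqrt n\,(N+mN/q+qm)\big)=\tilde O\big((m+\sqrt n)N\big).$$

The other $O(n^{3/2})$ operations are within this bound.

For general $Q$, use $B^{-1}=B(B^2)^{-1}$, and apply Lemma 4 with $M=B^2$, $d=n+m\le2n$ and $q=\lceil\sqrt n\rceil$. A phase then costs $\tilde O(nN)$. ■

Both counts in Theorem 2 matter here. When $m$ and $N$ are of order $n$, one factorization costs $\tilde O(n^2)$ and one solve costs $\tilde O(n^{3/2})$. A polynomial increase in the number of either would lose the nearly quadratic bound.

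## 6 Second-order cones

The three-dimensional second-order cone is isomorphic to the cone of positive semidefinite matrices of order 2. A second-order cone of dimension $d$ can be expressed by $O(d)$ such cones and $O(d)$ equations with $O(1)$ terms each [1]. So every second-order cone program can be put in the following form, with $N$ growing by at most a constant factor.

Each component of $x$ is a real symmetric matrix of order 1 or 2, and $n$ is the sum of the orders. We read $\ge$ as the semidefinite order in each block, $x^Ts$ as the trace inner product, and $\mathbf 1$ as the list of identity blocks. We count nonzeros in the natural orthonormal coordinates. A pair $x>0$, $s>0$ is $\mu$-centered if $x_i\ge\mu s_i^{-1}$ for all $i$ and $x^Ts\le2n\mu$.

**Theorem 4** *With these conventions, Theorem 2 and the bound $\tilde O(nN\log(1/\epsilon))$ of Theorem 3 remain valid.*

**Proof.** We give all the changes that are needed.

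In Section 2, indices refer to blocks, and $\psi$ acts on eigenvalues. An entry satisfies $0\le p_i^\ell\le\eta_\ell I$, and it is full when its largest eigenvalue is $\eta_\ell$. A full entry still contributes at least $\eta_\ell^2/h_\ell$ to $\Phi$. Summing (3) over eigenvalues proves (6), with $|J|$ there replaced by the sum of the orders of the blocks in $J$. Each index that enters $J_1$ requires at most three columns of $R$.

Convexity of $\psi$ is replaced by convexity of the set

$$\mathcal C:=\left\{(y,z)\ \middle|\ \begin{bmatrix}y+z&2I\\2I&y-z\end{bmatrix}\ge0\right\}.$$

By Schur complements, $(y,z)\in\mathcal C$ if and only if $y\pm z>0$ and $y+z\ge4(y-z)^{-1}$. The set contains $(\sqrt{z^2+4I},z)$ for every $z$, and membership is preserved when $y$ increases. Replace (5) by

$$\big((U_i+\pi_i)/\tau-\eta I,\ \bar z_i\big)\in\mathcal C\qquad\forall i\in J .$$

This relation holds for the blocks updated in step 3. It is unchanged by step 4, and it is preserved by weighted averaging over calls. So Lemma 1 holds.

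In Lemma 2 we have $\pi\le\eta\mathbf 1$. The relation then gives $\bar u\pm z(\bar u)\ge-(\eta/T)\mathbf 1$, which is all that (9) needs. For $T\ge1$ it gives $(\bar u_i,z(\bar u)_i)\in\mathcal C$, which replaces the first inequality in (2).

In Section 3, use the Nesterov–Todd scaling [15]. Let $W_i>0$ solve $W_is_iW_i=x_i$, and let $(Da)_i=W_i^{1/2}a_iW_i^{1/2}$. The operator $D$ is self-adjoint and positive definite, and both $D$ and $D^{-1}$ preserve the order. Also, $(D^{-1}a)_i^{-1}=W_i^{1/2}a_i^{-1}W_i^{1/2}$ for $a>0$. Hence $(u_i,z(u)_i)\in\mathcal C$ is equivalent to $\hat s_i>0$ and $\hat x_i\ge\mu^+\hat s_i^{-1}$. The formula for $\Gamma$ in (11) is unchanged.

We again have $v=D^{-1}x=Ds$. Centeredness gives $v_i\ge\mu v_i^{-1}$, so $v\ge\sqrt\mu\,\mathbf 1$. The remaining steps in Lemma 3 and Theorem 2 use only (10) and the fact that two elements of the cone have a nonnegative inner product.

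Finally, $D$ is block diagonal with blocks of order at most 3. Every computation on a block, including its bound on $\alpha$, takes $O(1)$ operations. So the general case of Theorem 3 applies as before. ■

## 7 Global and linear convergence for smooth objectives

We return to the polyhedral problem (1), now with $f$ possibly nonconcave.

**Assumption 2** *$X$ is bounded, a point $w^0\in X$ with $w^0>0$ is known, and $\nabla f$ is Lipschitz continuous on $X$ with a known constant $L>0$.*

Let $\mathrm P_X$ be the Euclidean projection onto $X$. Define

$$r(x):=\mathrm P_X[x+\nabla f(x)/L]-x,\qquad \bar X:=\{x\in X\mid r(x)=0\}.$$

For the linear rate we add the conditions of Luo and Tseng [14]. They are equivalent to Assumption 3 of [18] with exponent $\gamma=1$, and they hold for every quadratic $f$.

**Assumption 3** *There are positive constants $c_1,c_2,c_3$ with the following properties.*

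**(a)** *$\mathrm{dist}(x,\bar X)\le c_1\|r(x)\|$ for all $x\in X$ with $\|r(x)\|\le c_2$.*

**(b)** *Points of $\bar X$ with different values of $f$ are at least $c_3$ apart.*

The method tracks the projection of a moving point $y$. Take $Q=I_n$, so that $F(b,y)$ describes the problem of computing $\mathrm P_X[y]$. For $(x,s)\in F(b,y)$ and $(\hat x,\hat s)\in F(b,y^+)$, we have

$$(\hat x-x)^T(\hat s-s)=\|\hat x-x\|^2-(\hat x-x)^T(y^+-y)\ge-\tfrac14\|y^+-y\|^2 .$$

Suppose $(x,s)$ is $\mu$-centered and

$$\mu/4\le\mu^+\le9\mu,\qquad \|y^+-y\|\le20\sqrt{n\mu}. \tag{13}$$

Then $x^Ts+\frac14\|y^+-y\|^2\le408\,n\mu^+$. So Lemma 3 applies with $(\bar x,\bar s)=(x,s)$ and $C=408$, and one phase yields a $\mu^+$-centered pair in $F(b,y^+)$.

**Iteration $k$.** We are given $w^k\in X$ and a $\mu_k$-centered pair $(x^k,s^k)\in F(b,y^k)$, where $y^k:=w^k+\nabla f(w^k)/L$. Set

$$(w^{k+1},\mu_{k+1})=\begin{cases}(x^k,\ 9\mu_k)&\text{if }f(x^k)\ge f(w^k)+2Ln\mu_k,\\ (w^k,\ \mu_k/4)&\text{otherwise.}\end{cases}\tag{14}$$

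Then compute $(x^{k+1},s^{k+1})$ by one phase.

**Initialization.** Let $\mu=\min_i(w_i^0)^2$, $s_i=\mu/w_i^0$ and $y=w^0-s$. Then $(w^0,s)$ is a $\mu$-centered pair in $F(b,y)$, and $\|y-w^0\|\le\sqrt{n\mu}$. Keeping $y$ fixed, run phases that multiply $\mu$ by 9 until $\sqrt{n\mu}\ge\|\nabla f(w^0)\|/L$. Call this value $\mu_0$. Now $\|y^0-y\|\le2\sqrt{n\mu_0}$, so one more phase gives $(x^0,s^0)$. The number of initial phases is

$$O\Big(\log\Big(2+\frac{\|\nabla f(w^0)\|}{L\min_iw_i^0}\Big)\Big).$$

**Theorem 5** *Under Assumption 2, the method* (14) *is well defined. Each iteration uses one value of $f$, at most one gradient, one factorization, $O(\sqrt n)$ solves and $O(n^{3/2})$ other operations. The points $w^k$ are feasible, $f(w^k)$ is nondecreasing, and every cluster point of $\{w^k\}$ is stationary. For $k\ge1$,*

$$\min_{0\le j<k}\|r(w^j)\|^2\le\frac{1600}{k}\left(\frac{\max_Xf-f(w^0)}{L}+\frac{n\mu_0}{8}\right). \tag{15}$$

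*If Assumption 3 also holds, then $\{w^k\}$ and $\{f(w^k)\}$ converge R-linearly.*

**Proof.** Write $\delta_k=\sqrt{n\mu_k}$ and $a_k=\|x^k-w^k\|$. Since $y^k-x^k=A^T\lambda-s^k$ for some $\lambda$, we have

$$(y^k-x^k)^T(x-x^k)\le(s^k)^Tx^k\le2\delta_k^2\qquad\forall x\in X. \tag{16}$$

Take $x=\mathrm P_X[y^k]$ and add the variational inequality for this projection. This gives

$$\|x^k-\mathrm P_X[y^k]\|\le\sqrt2\,\delta_k. \tag{17}$$

Taking $x=w^k$ in (16), and using the Lipschitz continuity of $\nabla f$, gives

$$f(x^k)-f(w^k)\ge L\big(a_k^2/2-2\delta_k^2\big). \tag{18}$$

We show by induction that $a_k\le10\delta_k$ and that (13) holds at every iteration. By (17) and the choice of $\mu_0$, we have $a_0\le(1+\sqrt2)\delta_0$.

In the first case of (14), $\|y^{k+1}-y^k\|\le2a_k\le20\delta_k$, so (13) holds. Here $\delta_{k+1}=3\delta_k$. Since $\mathrm P_X$ is nonexpansive, (17) yields

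$$a_{k+1}=\|x^{k+1}-x^k\|\le\sqrt2\,\delta_{k+1}+(20+\sqrt2)\delta_k\le10\delta_{k+1}.$$

In the second case, $y^{k+1}=y^k$, so (13) holds. Here $\delta_{k+1}=\delta_k/2$, and (18) gives $a_k\le2\sqrt2\,\delta_k$. By (17),

$$a_{k+1}\le\sqrt2\,\delta_{k+1}+3\sqrt2\,\delta_k=7\sqrt2\,\delta_{k+1}\le10\delta_{k+1}.$$

The induction is complete. With (17), it shows that $\|r(w^k)\|\le12\delta_k$.

Let $\bar f=\lim_kf(w^k)$ and

$$V_k:=\bar f-f(w^k)+L\delta_k^2/8\ \ge0 .$$

In the first case of (14), $V_k$ decreases by at least $L\delta_k^2$. In the second it decreases by $\frac3{32}L\delta_k^2$. Hence

$$V_k-V_{k+1}\ge L\delta_k^2/11. \tag{19}$$

Summing proves (15). It also shows that $\delta_k\to0$ and $r(w^k)\to0$, so every cluster point is stationary.

Now let Assumption 3 hold. We follow the argument of [14]. Let $\bar x^k$ be a point of $\bar X$ nearest to $w^k$. Then $\|\bar x^k-w^k\|=O(\delta_k)$ for large $k$. Since $\|w^{k+1}-w^k\|\le10\delta_k$, we get $\bar x^{k+1}-\bar x^k\to0$. By Assumption 3(b), $f(\bar x^k)$ is eventually constant, and this constant must be $\bar f$.

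Expanding $f$ about $w^k$ and using (16), we obtain for large $k$

$$\begin{aligned}\bar f-f(x^k)&\le\nabla f(w^k)^T(\bar x^k-x^k)+O(\delta_k^2)\\&=L(y^k-x^k)^T(\bar x^k-x^k)+L(x^k-w^k)^T(\bar x^k-x^k)+O(\delta_k^2)\\&\le O(\delta_k^2).\end{aligned}$$

In both cases of (14), $f(w^{k+1})\ge f(x^k)-2L\delta_k^2$ and $\delta_{k+1}\le3\delta_k$. Thus $V_{k+1}=O(\delta_k^2)$. By (19), there is a constant $c_4$ with $V_{k+1}\le c_4(V_k-V_{k+1})$ for large $k$. So $V_k$ tends to zero geometrically. Finally,

$$\|w^{k+1}-w^k\|\le10\sqrt{8V_k/L},$$

which gives the R-linear convergence of $\{w^k\}$. ■

## 8 Conclusions and Future Directions

A scaling can be kept for a whole constant-factor reduction of the duality gap without increasing the order of the number of solves. In exact arithmetic, this brings linear, convex quadratic and second-order cone programs with $O(n)$ nonzeros to $\tilde O(n^2)$ operations per digit of accuracy. It also gives a feasible ascent method for smooth objectives that needs no nondegeneracy and converges linearly under the usual error bound.

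The results have limits. They concern a new method, and they do not change what is known about the SPRG iteration itself. Unlike that iteration, the method of Section 7 needs a positive starting point and $O(\sqrt n)$ solves per factorization. Our constants are large, and we have made no numerical tests. Theorems 2 and 5 can be used with ordinary triangular factors, but Theorem 3 relies on Krylov matrices that are badly conditioned in finite precision.

Several questions remain. Does a bound below $n^\omega$ hold for the bit complexity of sparse linear programs? Is there a version of Theorem 1 for semidefinite blocks of large order, where the large components become eigenspaces that rotate? Can a simplified multirate iteration compete with the corrector steps of existing interior-point codes?
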